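\documentclass{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\DA}{\textsc{DA}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\varepsilon}
\newcommand{\collapse}{\mathrm{NP}\subseteq\mathrm{coNP/poly}}

\title{One Extra Edge: Compressing Tree-Like Attack Graphs\\ with Short Attack Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An Active Directory attack graph is close to a tree, and on a tree the best edges to block can be chosen greedily. We ask whether preprocessing can remove the tree part. We use the model of Guo, Li, Neumann, Neumann and Nguyen: a defender blocks $b$ edges, and an attacker then follows a shortest path from a random entry node.

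The answer depends on a single edge. Unless $\collapse$, no deterministic polynomial-time procedure compresses instances exactly to a size polynomial in the number $h$ of feedback edges, even for acyclic graphs whose attack paths have at most four hops. Yet we compress every instance to $\poly(h,l)$ bits, where $l$ is the maximum attack path length, in such a way that solving the compressed instance yields $b+1$ edges that are at least as good as the best $b$. With $\lceil\eps b\rceil$ extra edges and randomization, $h$ can be replaced by the number $t$ of splitting nodes, at a size polynomial in $t$, $l$ and $1/\eps$.

Extra budget also changes the running time. The exact problem is $W[1]$-hard in $t$. With at most $\eps b$ extra edges, the optimum can be matched in time $O(1/\eps)^t\poly(n)$, for all out-degrees and path lengths.
\end{abstract}

\section{Introduction}

An Active Directory attack graph records how control of one account or computer leads to control of another. The attacker's target is the Domain Admin, \DA. \citet{Guo22} modelled the defence of such a graph as a Stackelberg game. The defender blocks at most $b$ edges. Nature picks an entry node, and the attacker takes a shortest remaining path to \DA. A path of $j$ hops succeeds with probability $f(j)$, and their standard choice is $f(j)=0.95^j$.

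They observed that practical graphs have short attack paths, and consist of a large tree together with a few security exceptions. Their algorithm {\sc SplitFPT} guesses the attacker's choice at each \emph{splitting node} (a node of out-degree at least two) and leaves the tree to a greedy routine. All of its exponential work concerns the exceptions.

This suggests that the tree is dispensable. \emph{Can we reduce an attack graph, in polynomial time, to an object whose size depends polynomially on the exceptions and not on the size of the organisation?} There are two reasons to expect so. For one source in an undirected graph, \citet{Bazgan19} give a kernel with a number of edges linear in the number of feedback edges. For many entry nodes and constant $f$, a short exchange argument gives a polynomial compression (Proposition~\ref{prop:const}).

We show that the expectation fails when many entry nodes and a length-dependent $f$ are combined. The greedy step itself is the obstacle. The point where it stops in its sorted list of edges can act as an address into a huge table. We then show that the obstacle is worth at most one edge of budget when attack paths are short.

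We use the following parameters, in addition to the number $n$ of nodes.

\begin{center}\footnotesize
\begin{tabular}{|l|l|}
\hline $b$ & defensive budget\\
\hline $s$ & number of entry nodes\\
\hline $l$ & maximum attack path length\\
\hline $h$ & number of feedback edges\\
\hline $t$ & number of splitting nodes ($t\le h$)\\
\hline
\end{tabular}
\end{center}

The next table lists the main results. In every row, the defence must be at least as good as the best defence with $b$ edges. The upper bounds hold for every non-increasing $f$, and the lower bounds hold for $f(j)=0.95^j$. The size lower bounds concern deterministic compression and assume $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$.

\begin{center}\footnotesize
\begin{tabular}{|l|l|l|l|}
\hline & Extra edges & Bound & \\
\hline Size & $0$ & not $\poly(h)$, even if $l=4$ & Theorem~\ref{thm:exact}\\
& $1$ & $\poly(h,l)$ & Theorem~\ref{thm:summary}\\
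& $b^{1-\gamma}$, fixed $\gamma>0$ & not $\poly(t)$, even if $l=2$ & Proposition~\ref{prop:tlower}\\
& $\lceil\eps b\rceil$ & $\poly(t,l,1/\eps)$, randomized & Theorem~\ref{thm:summary}\\
\hline Time & $0$ & $W[1]$-hard in $t$ & Theorem~\ref{thm:w1}\\
& $0$ & $\binom{b+t}{t}\poly(n)$ & Theorem~\ref{thm:quota}\\
& $\lfloor\eps b\rfloor$ & $O(1/\eps)^t\poly(n)$ & Theorem~\ref{thm:quota}\\
\hline
\end{tabular}
\end{center}

The size bounds do not involve $n$, $s$ or $b$. For comparison with the time bounds, {\sc SplitFPT} examines up to $(d+1)^t$ attacker strategies, where $d$ is the maximum out-degree. Our bounds do not involve $d$. The results are theoretical, and we have not optimized the polynomials.

\emph{In summary, the tree part of an attack graph with short paths can hide an arbitrary amount of information relevant to the exact optimum, but a defender who may block one more edge needs only a small summary of it.}

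\section{Related Works}

\citet{Guo22} solve the problem with $3^h$ guesses, or with $l^b\binom{b+s-1}{b}$ guesses, and prove that it is $W[1]$-hard in $b$ for constant $l$. The closest preprocessing result for attack graphs is due to \citet{Guo23}, in a variant where the attacker picks the entry node. Their kernel has one path for each edge leaving a splitting node or an entry node, so its size grows with $s$. Our key edges below are their block-worthy edges. \citet{Ngo26} reviews later work on Active Directory hardening.

With one entry node the problem is length-bounded cut. It is $W[1]$-hard in the budget and fixed-parameter tractable in the budget plus the length bound \citep{Golovach11}. It is unlikely to have a polynomial kernel in the latter pair \citep{Fluschnik18}. \citet{Bentert22} prove $W[1]$-hardness in the feedback vertex number of an undirected graph. Theorem~\ref{thm:w1} is a directed counterpart of their result, and we include it to delimit our algorithm. Its use of Sidon sets to encode pairs by differences is a known device; see \citet{Dabrowski24}.

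Our notion of a summary is modelled on lossy kernelization \citep{Lokshtanov17}. A kernel with additive error one is known for bin packing, parameterized by the number of bins \citep{Etscheid17}. That work also shrinks numbers with the theorem of \citet{Frank87}, as we do. Handling the removal of the $b$ largest terms of a sum through a scalar price is standard in robust optimization \citep{Bertsimas03}. Our contribution there is to show that few prices serve all defences at once. The compression lower bounds use the frameworks of \citet{Bodlaender14} and \citet{Dell14}. The exact case of Theorem~\ref{thm:quota} is in the spirit of optimization with few violated constraints \citep{Matousek95}.

\section{Model Description}

The input has a simple directed graph $G=(V,E)$, a destination \DA, a set $S$ of $s$ entry nodes, a set $E_b$ of blockable edges and a budget $b$. It also has a non-increasing function $f$ with non-negative rational values and $f(\infty)=0$. We write $d_B(z)$ for the distance from $z$ to \DA\ in $G-B$, and put
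\[
\cost(B)=\sum_{z\in S}f(d_B(z)),\qquad \OPT=\min_{B\subseteq E_b,\ |B|\le b}\cost(B).
\]
The attacker's success rate is $\cost(B)/s$. The number $l\le n$ is any given upper bound on all finite distances $d_B(z)$. We may therefore set $f(j)=0$ for $j>l$. In running times, $\poly(n)$ includes the encoding length of $f$.

We assume that \DA\ has no out-going edge and that every node can reach it. Then $h=|E|-(n-1)$, and the splitting nodes have $h+t\le 2h$ out-going edges in total. We assume $b,t\ge1$, since the other cases are easy.

\medskip\noindent{\bf Routes and key edges.}
A \emph{hub} is a splitting node or \DA. From any node $z$ there is a unique path $P_z$ that stops at the first hub it meets, and we call this hub $v(z)$. The path is empty if $z$ is a hub. A \emph{route} is an edge $u\to z$ out of a splitting node, followed by $P_z$. There are at most $2h$ routes.

A blockable edge $y\to z$ is a \emph{key edge} if $P_z$ has no blockable edge. Its \emph{target} is $v(z)$. A route, or a path $P_z$, contains at most one key edge, namely its last blockable edge. If a blockable edge $y\to z$ is not a key edge, then every path to \DA\ through it also uses the key edge of $P_z$. Hence some optimal defence $B^*$ consists of key edges. We fix one.

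\medskip\noindent{\bf Labelings.}
A \emph{labeling} $x$ gives each splitting node a positive integer or $\infty$, and has $x_{\DA}=0$. It is a promise that each hub $v$ will be at distance at least $x_v$. A route $R$ from $u$ to $v$ is \emph{violated} if $x_u>x_v+|R|$. The labeling is \emph{legal} if every violated route has a key edge. These key edges are \emph{forced}, and they form the set $K(x)$. We write $x^*$ for the hub distances in $G-B^*$.

An entry node $z$ has value $f(x_{v(z)}+|P_z|)$. The \emph{weight} $w_e(x)$ of a key edge $e$ is the total value of the entry nodes $z$ with $e\in P_z$. It depends only on the label of the target of $e$. Let $c(x)$ be the total value of the entry nodes whose path has no key edge.

\begin{algo}[{\sc Complete}]
Given a legal $x$ and $k\ge|K(x)|$, block $K(x)$. Then block the heaviest other key edges until $k$ edges are blocked or none are left. Call the result $B_k(x)$.
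\end{algo}

Let $F_k(x)=c(x)+\sum_{e\notin B_k(x)}w_e(x)$. Let $\mu_k(x)$ be the largest weight outside $B_k(x)$, or $0$ if all key edges are blocked. For a \emph{price} $\lambda\ge0$, define
\begin{equation}\label{eq:L}
L(x,\lambda)=c(x)+\sum_{e}\min(w_e(x),\lambda)+\sum_{e\in K(x)}(\lambda-w_e(x))^+-b\lambda .
\end{equation}
Here $e$ ranges over key edges and $y^+=\max(y,0)$. Each forced edge contributes exactly $\lambda$, so $L(x,\cdot)$ is concave.

\begin{lemma}\label{lem:basic}
Let $x$ be legal and $k\ge|K(x)|$.
\begin{enumerate}
\item[(a)] If $B\supseteq K(x)$ is a set of key edges, then $d_B\ge x$ on hubs and $\cost(B)\le c(x)+\sum_{e\notin B}w_e(x)$. In particular, $\cost(B_k(x))\le F_k(x)$.
\item[(b)] The labeling $x^*$ is legal and $K(x^*)\subseteq B^*$. If $x\ge x^*$ and $|K(x)\cup B^*|\le k$, then $F_k(x)\le\OPT$.
\item[(c)] $L(x,\lambda)-(k-b)\lambda\le F_k(x)$ for all $\lambda\ge0$, with equality at $\lambda=\mu_k(x)$.
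\end{enumerate}
\end{lemma}

All proofs are in the appendix.

\medskip\noindent{\bf Summaries.}
A \emph{summary scheme} has three steps. A polynomial-time compressor writes a string, whose length in bits is the \emph{size} of the scheme. A solver with unlimited time sees only this string and returns an answer. A polynomial-time lifter turns the answer and the original instance into a defence. The scheme is \emph{exact} if this defence is optimal for budget $b$. Any kernel whose optimal solutions can be lifted is an exact scheme. In our main construction the solver searches over at most $(l+1)^t$ labelings, and the lifter is {\sc Complete}.

\section{Hardness of Exact Compression}

If the defender only counts disconnected entry nodes, then the tree can be summarized exactly.

\begin{proposition}\label{prop:const}
If $f$ is constant on finite lengths, there is a deterministic exact summary scheme of size $\poly(h)$.
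\end{proposition}

A failure rate of five percent per hop destroys this.

\begin{theorem}\label{thm:exact}
Let $f(j)=0.95^j$. Unless $\collapse$, no deterministic exact summary scheme has size polynomial in $h$, and deciding whether $\OPT$ is at most a given number has no polynomial compression in $h$. This holds for acyclic graphs with $l=4$.
\end{theorem}

The construction uses \emph{switches}. These are splitting nodes at distance one from \DA, which the defender can push to distance two. Many tree branches of almost equal weight hang from the switches. A branch at a near switch is heavier than every branch at a far switch. Setting the switches therefore reorders the greedy list, and moves the point where the budget runs out.

With $\log T$ switches, the defender can steer this point to any of $T$ positions. Around each position we store a different instance of Clique in the branch weights. A few more switches choose a set of vertices, and the cost tests whether it is a clique in the selected instance.

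\section{Price-based {\sc Summary}}

In the construction above, the information is stored in differences that are tiny compared with the weight of one branch. We now show that larger effects can always be summarized.

\begin{theorem}\label{thm:summary}
Let $f$ be non-increasing and $0<\eps\le1$. The following summary schemes exist, with compressor and lifter running in time polynomial in the input and $1/\eps$.
\begin{enumerate}
\item[(a)] A deterministic scheme of size $\poly(h,l)$ that returns at most $b+1$ edges of cost at most $\OPT$.
\item[(b)] A deterministic scheme of size $\poly(h,l,1/\eps)$ that returns at most $b$ edges of cost at most $(1+\eps)\OPT$.
\item[(c)] A randomized scheme of size $\poly(t,l,1/\eps)$ that, with probability at least $0.99$, returns at most $b+\lceil\eps b\rceil$ edges of cost at most $\OPT$.
\end{enumerate}
\end{theorem}

For a fixed price, the first two terms of \eqref{eq:L} form a sum of small tables, one for each hub. The whole tree collapses into these tables. The difficulty is that different labelings need different prices. Rounding prices geometrically is not enough, because the slope of $L(x,\cdot)$ can be as steep as $-b$, and $b$ may be huge compared with $h$.

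We get around this with one reference defence, which blocks the key edges of all routes and spends the remaining budget greedily. It determines a price $\lambda_0$. Below $\lambda_0$ no labeling has a steep negative slope. At $\lambda_0$ no labeling has a value far below $\OPT$. Above $\lambda_0$ we can therefore use concavity, provided that we round the offset $\lambda-\lambda_0$ instead of $\lambda$ itself. From now on,
\[ g=\min(b,2h). \]

\begin{lemma}\label{lem:prices}
Let $0<r\le g$ be rational and $Q=\lceil 8g/r\rceil$. In time polynomial in the input and $Q$, we can compute a set $\Lambda$ of $O(Ql\log(nQ))$ prices with the following property. Let $x$ be legal, with all finite labels at most $l$, and suppose that
\[ L(x,\lambda)\le\OPT+r\lambda/2\qquad\text{for all }\lambda\in\Lambda. \]
Then $L(x,\mu)\le\OPT+r\mu$ whenever $\mu=0$ or $\mu=w_e(x)$ for a key edge $e$.
\end{lemma}

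The error $r\mu$ is measured in units of the weight of the next edge that {\sc Complete} would block. For $r=1$, blocking that edge cancels the error.

\begin{algo}[{\sc Summary}]
Compute $\Lambda$, and tabulate $L(x,\lambda)$ for each $\lambda\in\Lambda$. Record the routes that can be violated, or a random sample of their key edges if $t$ is the parameter. Shrink the table entries with the Frank--Tardos algorithm. The solver picks a labeling that minimizes the maximum over $\Lambda$, and the lifter runs {\sc Complete} on it.
\end{algo}

The appendix gives the precise rules. For deterministic schemes, the guarantee of part (a) does not carry over from $h$ to $t$.

\begin{proposition}\label{prop:tlower}
Fix $0<\gamma<1$ and let $f(2)>0$. Unless $\collapse$, no deterministic summary scheme of size $\poly(t)$ always returns at most $b+b^{1-\gamma}$ edges of cost at most $\OPT$, even if $l=2$.
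\end{proposition}

\section{$W[1]$ Hardness and {\sc QuotaFPT}}

We now drop the assumption that attack paths are short, and ask what a small number of splitting nodes gives for the running time. On its own, it is not enough.

\begin{theorem}\label{thm:w1}
Let $f(j)=0.95^j$. The problem is $W[1]$-hard in $t$, even for acyclic graphs with one entry node and all edges blockable. Under the Exponential Time Hypothesis (ETH), it cannot be solved in time $\Phi(t)n^{o(t)}$ for any computable $\Phi$.
\end{theorem}

{\sc SplitFPT} guesses \emph{which} route the attacker takes at each splitting node. We guess \emph{how many} times the attacker is turned away there. These counts sum to at most $b$, and they can be rounded up at little cost.

\begin{algo}[{\sc QuotaFPT}]
The input includes a batch size $\sigma\ge1$. Let $b'=b+t(\sigma-1)$. For each vector $(k_u)$ of non-negative integers on the splitting nodes with $\sigma\sum_u k_u\le g+t(\sigma-1)$, run the following version of Dijkstra's algorithm.

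Initially only \DA\ is settled and $A=\emptyset$. An \emph{offer} is a route $R$ from an unsettled node to a settled hub $v$ that has no edge in $A$. Its value is $x_v+|R|$. While offers exist, pick one of least value by a fixed tie-breaking rule, and let $u$ be its first node. If the offer has a key edge and $u$ has been charged fewer than $\sigma k_u$ times, add that edge to $A$ and charge $u$. Otherwise settle $u$, with the value of the offer as its label. At the end, unsettled nodes get label $\infty$.

Among the resulting labelings with $|K(x)|\le b'$, take one that minimizes $F_{b'}(x)$, and return $B_{b'}(x)$.
\end{algo}

\begin{theorem}\label{thm:quota}
Let $f$ be non-increasing. With $\sigma=1$, {\sc QuotaFPT} finds an optimal defence in time $\binom{b+t}{t}\poly(n)$. For $0<\eps\le1$ and $\sigma=\lfloor\eps g/t\rfloor+1$, it finds at most $b+\lfloor\eps b\rfloor$ edges of cost at most $\OPT$ in time $(\mathrm{e}(2+1/\eps))^t\poly(n)$.
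\end{theorem}

The second guarantee is exact when $\eps<1/b$. By Theorem~\ref{thm:w1}, its running time cannot be improved to $\Phi(t)(1/\eps)^{o(t)}\poly(n)$ under ETH. For fixed $\eps$, the algorithm runs in polynomial time whenever $t=O(\log n)$.

\section{Conclusion}

We asked whether the tree part of an attack graph can be removed before the hard part is solved. Under a standard complexity assumption, it cannot be removed exactly. When attack paths are short, it can be removed at the price of one edge. A small fraction of extra budget also makes the number of splitting nodes a sufficient parameter, both for running time and, together with $l$, for randomized compression.

We leave two questions open. Can the dependence on $l$ in Theorem~\ref{thm:summary}(a) be removed for $f(j)=0.95^j$? Can Theorem~\ref{thm:summary}(c) be derandomized?

\appendix
\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lem:basic}}

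\begin{proof}
(a) A path from a hub to \DA\ in $G-B$ is a sequence of routes, none of which is violated. Adding their inequalities gives $d_B\ge x$ on hubs. An entry node $z$ is disconnected if $P_z$ meets $B$. Otherwise its distance is $d_B(v(z))+|P_z|$, so it costs at most its value.

(b) Distances satisfy the inequality of every unblocked route, so $x^*$ is legal and $K(x^*)\subseteq B^*$. The set $B_k(x)$ is a heaviest set of at most $k$ key edges containing $K(x)$. Both $c$ and the weights are non-increasing in the labels. Hence
\[
F_k(x)\le c(x)+\sum_{e\notin K(x)\cup B^*}w_e(x)\le c(x^*)+\sum_{e\notin B^*}w_e(x^*)=\OPT .
\]

(c) In \eqref{eq:L}, each edge of $B_k(x)$ contributes at most $\lambda$, and each other key edge contributes at most its weight. This gives the inequality. At $\lambda=\mu_k(x)$ all these bounds are tight, and either $|B_k(x)|=k$ or $\lambda=0$.
\end{proof}

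\subsection*{Proof of Proposition~\ref{prop:const}}

\begin{proof}
If $3^h\le n$, solve the instance with {\sc SplitFPT}. So assume $\log n=O(h)$.

Call a key edge \emph{pendant} if it lies on no route. Blocking it disconnects a fixed set of entry nodes, whose number we call its size, and does not affect any hub. Call a hub \emph{fragile} if blocking the key edges of all routes disconnects it.

Suppose that a defence blocks at least $2h$ pendant edges with fragile targets. Replacing all of them by the key edges of all routes loses nothing. So some optimal defence blocks fewer than $2h$ such edges, and for each target these may be taken to be the largest. It also blocks at most $2h$ edges on routes.

We may assume that the remaining budget goes to the pendant edges with non-fragile targets, in decreasing order of size. The defence then contains the first $(b-4h)^+$ edges in this order (all of them if there are fewer), and none after the first $b$.

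Only $O(h^2)$ edges remain undecided. The summary lists these edges with their sizes and targets, the routes with their key edges, the remaining budget, and the number of other entry nodes that remain attached to each hub.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:exact}}

We first build an instance that minimizes a prescribed function. Let $p_1,\dots,p_q$ be positive integers, $P=1+\sum_ip_i$ and $R=P+1$. For $z\in\{0,1\}^q$, put $|z|=\sum_iz_i$ and
\[ X=X(z)=P-\sum_ip_iz_i\in\{1,\dots,R-1\}. \]
Let $a_0,a_1,\dots,a_q$ be non-negative integer functions on $\{0,\dots,R\}$ that vanish at $0$, with $a_i\le2$ for $i\ge1$. Let $c_{ij}\in\{0,1\}$ for $i<j$. Define
\[
E(z,\mu)=a_0(\mu)-2|z|\mu^2+\sum_{i\ge1}z_ia_i(\mu),\qquad
\Psi(z)=E(z,X(z))-\sum_{i<j}c_{ij}z_iz_j .
\]

\begin{lemma}\label{lem:gadget}
In time polynomial in $P$ and $\max a_0$, we can build an acyclic instance with $f(j)=0.95^j$, $l=4$ and $h=q+\binom q2$, and a number $C$, such that $\OPT/f(4)=C+\min_z\Psi(z)$.
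\end{lemma}

\begin{proof}
We measure cost in units of $f(4)$, so an entry node at distance three costs $20/19$. Put
\[ \Gamma=1+\max a_0+2q(R^2+1),\qquad M=2\Gamma P^2+19R. \]

\emph{Switches.} Create nodes $v_0,\dots,v_q$, each with its own unblockable path of length two to \DA. For $i\ge1$, add a blockable edge $v_i\to\DA$. Let $z_i=1$ mean that this edge is blocked.

\emph{Branches.} A branch of weight $w$ at $v_i$ is a new node with a blockable edge to $v_i$, together with $w$ new entry nodes that have unblockable edges to the new node. If it is not blocked, it costs $w$ when $v_i$ is at distance two and $20w/19$ when $v_i$ is at distance one. Define
\[
H_0(\mu)=\Gamma\mu^2-a_0(\mu),\qquad H_i(\mu)=(2\Gamma p_i+1)\mu+2\mu^2-a_i(\mu)\quad(i\ge1).
\]
Each function has $H_i(0)=0$, $H_i(1)\ge0$ and non-negative second differences. Put $n_i(0)=H_i(1)$ and $n_i(\nu)=H_i(\nu+1)-2H_i(\nu)+H_i(\nu-1)$ for $1\le\nu<R$. Attach $n_i(\nu)$ branches of weight $M+\nu$ to $v_i$. By construction,
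\[ \sum_\nu n_i(\nu)(\mu-\nu)^+=H_i(\mu)\qquad(\mu=0,\dots,R). \]
Let $\mathcal N$ be the number of branches, and set $b=\mathcal N-2\Gamma P$. The node $v_0$ alone has $H_0(R)-H_0(P)\ge\Gamma(2P+1)-\max a_0$ branches. Hence $b\ge q$, and every $z$ is affordable.

For fixed $z$, the defender does best by blocking the $b-|z|$ most costly branches. As in Lemma~\ref{lem:basic}(c), the other branches then cost
\[
\max_{\lambda\ge0}\Bigl[\sum_{\text{branches}}\min(\text{cost of the branch},\lambda)-(b-|z|)\lambda\Bigr].
\]
Since $M\ge19R$, every branch at a node of distance one costs at least $M+R$. So for $\lambda=M+\mu$ with $\mu\in\{0,\dots,R\}$, the bracket equals
\begin{align*}
&(2\Gamma P+|z|)(M+\mu)-H_0(\mu)-\sum_{i\ge1}z_iH_i(\mu)\\
&\qquad=2\Gamma PM+|z|M+\Gamma X^2-\Gamma(\mu-X)^2+E(z,\mu).
\end{align*}
The term $E$ varies by less than $\Gamma$, so the best of these values is at $\mu=X$. The bracket is concave in $\lambda$, and it is linear between consecutive integers in $[M,M+R]$. As $0<X<R$, the point $M+X$ is a global maximizer. The branches thus cost
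\begin{equation}\label{eq:branches}
2\Gamma PM+|z|M+\Gamma X^2+E(z,X).
\end{equation}

\emph{Loads.} A load of size $c$ on a set $I$ of one or two switches is a new node with unblockable edges to these switches, together with $19c$ new entry nodes that have unblockable edges to the new node. It costs $20c-c\prod_{i\in I}z_i$. Put a load of size $M-2\Gamma Pp_i+\Gamma p_i^2\ge0$ on each $\{i\}$ with $i\ge1$. Put a load of size $2\Gamma p_ip_j+c_{ij}$ on each $\{i,j\}$ with $1\le i<j$. Since
\[
\Gamma X^2=\Gamma P^2+\sum_i(\Gamma p_i^2-2\Gamma Pp_i)z_i+2\Gamma\sum_{i<j}p_ip_jz_iz_j,
\]
adding the loads to \eqref{eq:branches} gives $\Psi(z)$ plus a constant.

The splitting nodes are $v_1,\dots,v_q$ and the nodes of the loads on pairs. Each has out-degree two. The graph is acyclic, and its longest path has four edges.
\end{proof}

We use the following result of \citet{Dell14}. In an \emph{oracle protocol}, a deterministic polynomial-time player holds the input and must decide it with the help of an unbounded player who does not see it. The cost is the number of bits sent by the first player. Let $T(N)$ be polynomially bounded. If the OR of $T(N)$ instances of a language, each of size at most $N$, has an oracle protocol of cost $O(T(N)\log T(N))$, then the language is in $\mathrm{coNP/poly}$.

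\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Take $T$ instances $G_0,\dots,G_{T-1}$ of Clique, where $T$ is a power of two. By adding universal vertices and then isolated vertices, we may assume that they have a common vertex set $\{1,\dots,N\}$ and a common clique size $k\ge2$.

Use $q=\binom N2+N+\log_2T$ switches, and put $\rho=q+1$. There is a switch with $p=1$ for each pair of vertices, a switch with $p=1+\rho$ for each vertex, and a switch with $p=1+2^i\rho^2$ for each $0\le i<\log_2T$. Then
\[ P-X(z)=|z|+\rho k'+\rho^2j, \]
where $k'$ counts the vertex switches with $z=1$, and $j$ is the number written in binary on the last group of switches.

For $1\le\mu\le P$, write $P-\mu=e+\rho k'+\rho^2j$ with $0\le e,k'<\rho$. Then $j<T$. Define
\[
a_0(\mu)=2e\mu^2+N^2[k'\ne k],\qquad
a_{uv}(\mu)=\begin{cases}1&\text{if $uv$ is an edge of }G_j,\\2&\text{otherwise.}\end{cases}
\]
All other table entries are zero. The coefficient $c$ is one between the switch of a pair $uv$ and each of the switches of $u$ and $v$, and zero otherwise. With these choices,
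\[ \Psi(z)=N^2[k'\ne k]+\sum_{uv}z_{uv}\bigl(a_{uv}(X)-z_u-z_v\bigr), \]
and $a_{uv}(X)$ depends only on $j$. Minimizing over the pair switches turns the sum into minus the number of edges of $G_j$ among the selected vertices. Therefore $\min\Psi\le-\binom k2$ if and only if some $G_j$ has a clique of size $k$.

Lemma~\ref{lem:gadget} gives, in polynomial time, an instance with $h=\poly(N,\log T)$. An exact summary scheme of polynomial size yields an oracle protocol of cost $\poly(N,\log T)$: send the summary, lift the answer and evaluate its cost. A polynomial compression yields such a protocol as well. Taking $T$ to be a sufficiently large polynomial in the size of the Clique instances puts Clique in $\mathrm{coNP/poly}$.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:prices}}

\begin{proof}
\emph{The reference price.} Let $x^0$ be the hub distances when all key edges are blocked. This labeling is legal. By Lemma~\ref{lem:basic}(a), every legal $x$ has $x\le x^0$, so $w_e(x)\ge w_e(x^0)$ and $c(x)\ge c(x^0)$.

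If $b\le2h$, put $\lambda_0=\infty$. Otherwise let $\lambda_0$ be the $(b-2h+1)$-th largest of the weights $w_e(x^0)$, or $0$ if there are fewer key edges. We claim that for every legal $x$:
\begin{enumerate}
\item[(i)] the slope of $L(x,\cdot)$ is at most $n^2$ everywhere, and at least $-g$ below $\lambda_0$;
\item[(ii)] if $\lambda_0<\infty$, then $L(x,\lambda_0)\ge\OPT-g\lambda_0$.
\end{enumerate}
The slope at $\lambda$ is the number of key edges that are forced or heavier than $\lambda$, minus $b$. If $b>2h$ and $\lambda<\lambda_0$, at least $b-2h+1$ key edges are heavier than $\lambda$. This proves (i).

For (ii), let $Z$ consist of the $b-2h$ heaviest key edges under $x^0$, or all key edges if there are fewer. The set $Z\cup K(x^0)$ has at most $b$ edges. By Lemma~\ref{lem:basic}(a),
\begin{align*}
\OPT&\le c(x^0)+\sum_{e\notin Z}w_e(x^0)\\
&=c(x^0)+\sum_e\min(w_e(x^0),\lambda_0)-(b-2h)\lambda_0\ \le\ L(x,\lambda_0)+2h\lambda_0 .
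\end{align*}

\emph{The prices.} Call a number \emph{round} if it equals $2^ij/Q$ for integers $i$ and $Q\le j<2Q$. Put $\delta=1/Q\le r/(8g)\le1/8$. For $y>0$, the nearest round numbers $y^{\downarrow}\le y\le y^{\uparrow}$ satisfy $y^\downarrow\ge(1-\delta)y$ and $y^\uparrow\le(1+\delta)y$.

Let $W$ contain $0$ and every weight that a key edge can have when its target's label is at most $l$ or is $\infty$. This set has polynomial size. Map each $\mu\in W$ to a price by the first rule that applies:
\[
\lambda(\mu)=\begin{cases}
0&\text{if }\mu=0,\\
\min(\lambda_0,\mu^\uparrow)&\text{if }\mu\le\lambda_0,\\
\lambda_0&\text{if }\mu-\lambda_0\le r\mu/(2n^2),\\
\lambda_0+(\mu-\lambda_0)^\downarrow&\text{otherwise.}
\end{cases}
\]
Let $\Lambda$ be the image of this map.

A positive weight is a sum of at most $s$ values of $f$. It therefore lies in $[f(j),sf(j)]$ for some $j\le l$ with $f(j)>0$. Every number that we round thus lies in one of at most $l+1$ intervals $[f(j)/(Qn^2),\,sf(j)]$. Each doubling contains $Q$ round numbers, so $|\Lambda|=O(Ql\log(nQ))$.

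\emph{The guarantee.} Let $x$ satisfy the hypothesis. Take $\mu\in W$ and write $\lambda=\lambda(\mu)$. The first rule needs no argument. Under the second rule, $\mu\le\lambda\le(1+\delta)\mu$ and $\lambda\le\lambda_0$, so (i) gives
\[ L(x,\mu)\le L(x,\lambda)+g\delta\mu\le\OPT+\tfrac{9}{16}r\mu+\tfrac18r\mu\le\OPT+r\mu . \]
Under the third rule, (i) gives
\[ L(x,\mu)\le L(x,\lambda_0)+n^2(\mu-\lambda_0)\le\OPT+r\lambda_0/2+r\mu/2\le\OPT+r\mu . \]
Under the fourth rule, $\lambda=(1-\theta)\mu+\theta\lambda_0$ for some $0\le\theta\le\delta$. If $L(x,\mu)>\OPT+r\mu$, then concavity and (ii) give
\[ L(x,\lambda)>\OPT+(1-\theta)r\mu-\theta g\lambda_0\ge\OPT+\tfrac34r\mu\ge\OPT+r\lambda/2 . \]
This contradicts the hypothesis.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:summary}}

We use the theorem of \citet{Frank87}. Given $w\in\mathbb Q^D$ and a positive integer $N$, one can compute in polynomial time a vector $\bar w\in\mathbb Z^D$ with $\|\bar w\|_\infty\le2^{4D^3}N^{D(D+2)}$ such that $w\cdot a$ and $\bar w\cdot a$ have the same sign for all $a\in\mathbb Z^D$ with $\|a\|_1\le N-1$.

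\begin{proof}
Throughout this proof, labels lie in $\{1,\dots,l,\infty\}$. If $(l+1)^t\le n$, we try all labelings, and Lemma~\ref{lem:basic} gives an optimal defence in polynomial time. So assume $\log n\le t\log(l+1)$.

Put $r=1$ for part (a), $r=\eps/(1+\eps)$ for part (b), and $r=\eps g$ for part (c). Compute $\Lambda$ by Lemma~\ref{lem:prices}. Then $|\Lambda|=\poly(t,l,g/r)$.

\emph{Step 1: few edges can be forced.} Fix a splitting node $u$ and a hub $v$. Among the routes from $u$ to $v$ with the same key edge, keep one shortest route. A discarded route is violated only if the kept one is. Among the kept routes from $u$ to $v$ that have key edges, call the $g$ shortest \emph{soft} (all of them if there are fewer). Call the other kept routes, and all routes without a key edge, \emph{hard}.

A labeling is \emph{admissible} if it violates no hard route. To test this, we only need the length of the shortest hard route for each pair $(u,v)$. Admissible labelings are legal.

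The labeling $x^*$ is admissible. Indeed, it is legal, and violating a hard route with a key edge would force $g+1$ distinct edges, whereas $|K(x^*)|\le\min(b,2h)=g$.

Let $U$ be the set of key edges of soft routes, so $|U|\le t(t+1)g$. For admissible $x$ we have $K(x)\subseteq U$. Whether $e\in U$ is forced can be read from its target and the lengths of its at most $t$ soft routes.

\emph{Step 2: sampling.} For admissible $x$, consider the two sums
\[
|K(x)|=\sum_{e\in U}[e\in K(x)],\qquad \sum_{e\in U}[e\in K(x)]\,(\lambda-w_e(x))^+ .
\]
The second is the third term of \eqref{eq:L}. For parts (a) and (b), keep all $J=|U|$ terms. For part (c), draw $J$ edges from $U$ uniformly with replacement, and scale their terms by $|U|/J$. (If $U$ is empty, both sums vanish.) Write $\tilde k(x)$ and $\tilde L(x,\lambda)$ for the resulting estimates of $|K(x)|$ and $L(x,\lambda)$.

The terms lie in $[0,1]$ and $[0,\lambda]$, respectively. By Hoeffding's inequality, each of the bounds
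\begin{equation}\label{eq:sample}
\bigl|\tilde k(x)-|K(x)|\bigr|\le r/4,\qquad |\tilde L(x,\lambda)-L(x,\lambda)|\le r\lambda/4
\end{equation}
fails with probability at most $2\exp(-Jr^2/(8|U|^2))$. A suitable
\[ J=O\bigl((t^2g/r)^2\log((l+1)^t|\Lambda|)\bigr) \]
makes \eqref{eq:sample} hold for all admissible $x$ and all $\lambda\in\Lambda$ with probability at least $0.99$. Assume that it does. In parts (a) and (b) it holds trivially.

\emph{Step 3: solving and lifting.} Among admissible labelings with $\tilde k(x)\le b+r/4$, the solver returns one that minimizes the score
\[ \max_{\lambda\in\Lambda}\bigl(\tilde L(x,\lambda)-r\lambda/4\bigr). \]
The labeling $x^*$ is eligible. Its score is at most $\OPT$, because $L(x^*,\lambda)\le F_b(x^*)\le\OPT$ by Lemma~\ref{lem:basic}. So the returned labeling $x$ satisfies
\[ |K(x)|\le b+r/2,\qquad L(x,\lambda)\le\OPT+r\lambda/2\quad(\lambda\in\Lambda). \]
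Put $k=b+\lceil r\rceil-1$. Since $r/2<\lceil r\rceil$, we have $|K(x)|\le k$. Let $\mu=\mu_k(x)$. Lemmas~\ref{lem:basic}(c) and~\ref{lem:prices} give
\[ F_k(x)=L(x,\mu)-(k-b)\mu\le\OPT+(r-\lceil r\rceil+1)\mu . \]
Hence $F_{k+1}(x)=F_k(x)-\mu\le\OPT$. For parts (a) and (c), the lifter returns $B_{k+1}(x)$, which has at most $b+\lceil r\rceil$ edges.

In part (b) we have $r<1$ and $k=b$, so $F_b(x)\le\OPT+r\mu$. Also $\mu\le F_b(x)$, so $F_b(x)\le\OPT/(1-r)=(1+\eps)\OPT$. The lifter returns $B_b(x)$. In each case, Lemma~\ref{lem:basic}(a) turns the bound on $F$ into a bound on the cost.

\emph{Step 4: encoding.} For fixed $\lambda$, the quantity $\tilde L(x,\lambda)-r\lambda/4$ is a sum of table entries. Each hub $v$ contributes one entry, indexed by $x_v$. This entry collects the part of $c(x)$ attached to $v$ and the terms $\min(w_e(x),\lambda)$ of all key edges with target $v$. The entry of \DA\ also holds the constant $-(b+r/4)\lambda$. Each of the $J$ chosen edges contributes one entry, indexed by its target's label, if it is forced.

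Stack all entries into a vector of dimension $D\le|\Lambda|(l+1)(t+1+J)$. The solver only needs to compare two sums of entries. Each comparison is the sign of an inner product with a vector in $\{-1,0,1\}^D$. Applying the Frank--Tardos theorem with $N=D+1$ therefore replaces the entries by integers of $O(D^3)$ bits without changing the solver's answer.

The summary consists of these integers, the route data of Step 1 for the hard routes and the chosen edges, and the largest permitted number of forced edges among the $J$ chosen ones. In parts (a) and (b), $t\le h$ and $g,J\le2h$. In part (c), $g/r=1/\eps$. The stated sizes follow.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:tlower}}

\begin{proof}
\citet{Dell14} show that, unless $\collapse$, vertex cover in $d$-uniform hypergraphs on $N$ vertices has no oracle protocol of cost $O(N^{d-\eta})$, for any fixed $d\ge2$ and $\eta>0$. By complementation, the same holds for deciding whether some $k$ vertices span $\binom kd$ hyperedges. Let $\mathcal E$ be the set of hyperedges. We may assume that $k\ge d$, that $|\mathcal E|\ge\binom kd$, and that no vertex is isolated.

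Let $J=(|\mathcal E|+1)^{\lceil1/\gamma\rceil}$. Each vertex becomes an entry node. For each hyperedge, create $J$ nodes, each with a blockable edge to \DA\ and unblockable edges from the vertices of the hyperedge. Put $b=J(|\mathcal E|-\binom kd)$. Then $t\le N$, $l=2$ and $b^{1-\gamma}<J$.

If there is a clique of size $k$, blocking all copies of the hyperedges outside it shows that $\OPT\le kf(2)$. Conversely, a defence with fewer than $b+J$ edges leaves at least $\binom kd$ hyperedges with an unblocked copy. If its cost is at most $kf(2)$, these hyperedges lie within $k$ vertices, which form a clique. A scheme of size $O(t^a)$ would thus give a protocol of cost $O(N^a)$. Take $d>a+1$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:w1}}

\begin{proof}
Let $H$ be a graph on $\{1,\dots,N\}$, in which we seek a clique of size $k\le N$. Put $\tau_p=2Np^2+p$. For $p\ne p'$, the difference $\tau_p-\tau_{p'}$ is non-zero and determines $(p,p')$. Indeed, its residue modulo $2N$ and its sign determine $p-p'$, and then we obtain $p^2-p'^2$. Put $C=\tau_N+3$ and $D=(k+2)C$.

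Create nodes $u_0,\dots,u_{k+1}$, where $u_0$ is the entry node and $u_{k+1}=\DA$. For $1\le i<j\le k$, put $m_{ij}=1$ and
\[ Y_{ij}=\{(j-i)C+\tau_p-\tau_{p'}: p\text{ and }p'\text{ are adjacent in }H\}. \]
For $1\le i\le k$, put
\[
m_{0i}=k+1-i,\quad Y_{0i}=\mathbb Z,\qquad m_{i,k+1}=i,\quad Y_{i,k+1}=\{(k+1-i)C+\tau_p:1\le p\le N\}.
\]
For each of these pairs, define
\[ \varphi_{ij}(y)=\bigl(m_{ij}(y-3)+[y\notin Y_{ij}]\bigr)^+ . \]
This function is non-decreasing on the integers and vanishes for $y\le2$. For each $2\le y<D$, add $\varphi_{ij}(y+1)-\varphi_{ij}(y)$ paths of length $y$ from $u_i$ to $u_j$, using new inner nodes. For every integer $y\le D$, exactly $\varphi_{ij}(y)$ of these paths are shorter than $y$. All edges are blockable. The graph is acyclic, has polynomial size, and has $t\le k+1$. Set
\[ b=Dk(k+1)/2-3\sum m_{ij}. \]

At each of $u_1,\dots,u_k$, the incoming numbers $m_{ij}$ and the out-going numbers $m_{ij}$ both sum to $k$. So for any integers $x_i\in[0,D]$ with $x_0=D$ and $x_{k+1}=0$, we have $\sum m_{ij}(x_i-x_j)=Dk(k+1)/2$. The number of paths violated by $x$ is therefore
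\begin{equation}\label{eq:count}
\sum\varphi_{ij}(x_i-x_j)\ \ge\ b+\sum[x_i-x_j\notin Y_{ij}],
\end{equation}
with equality if all the differences are at least $3$.

If $p_1,\dots,p_k$ form a clique, take $x_i=(k+1-i)C+\tau_{p_i}$. Exactly $b$ paths are violated. Blocking one edge on each puts $u_0$ at distance at least $D$.

Conversely, suppose that $|B|\le b$ and $d_B(u_0)\ge D$. Take $x_i=\min(d_B(u_i),D)$. Every violated path contains an edge of $B$, so \eqref{eq:count} shows that every difference lies in its set $Y_{ij}$. The pairs $(i,k+1)$ give $x_i=(k+1-i)C+\tau_{p_i}$ for some vertices $p_i$. The inner pairs then show that $p_i$ and $p_j$ are adjacent.

Hence $\OPT\le f(D)$ if and only if $H$ has a clique of size $k$. Clique is $W[1]$-hard, and under ETH it has no $\Phi(k)N^{o(k)}$-time algorithm \citep{Chen06}.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:quota}}

\begin{proof}
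In every run, the values of the picked offers are non-decreasing. The resulting labeling is legal and has $K(x)\subseteq A$. To see this, take a route $R$ from $u$ to $v$ with no edge in $A$. If $v$ is never settled, or if $u$ is settled no later than $v$, then $x_u\le x_v$. Otherwise $R$ is an offer from the moment $v$ is settled until $u$ is settled, so $x_u\le x_v+|R|$.

To find good quotas, consider a \emph{guided} run that knows $B^*$. A node $u$ becomes \emph{ripe} the first time a picked offer starts at $u$ and has no edge in $B^*$. When an offer from $u$ is picked, first update the ripeness of $u$. Then settle $u$ if the offer has no key edge, or if $u$ is ripe and its number of charges is a multiple of $\sigma$. Otherwise add the key edge to $A$ and charge $u$.

Let $k_u$ be the final number of charges of $u$ divided by $\sigma$, rounded up. Whenever the guided run charges $u$, it has charged $u$ fewer than $\sigma k_u$ times before. Whenever it settles $u$ by an offer with a key edge, it has charged $u$ exactly $\sigma k_u$ times. So it coincides with the run for the quotas $(k_u)$.

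Let $\alpha_u$ count the charges made before $u$ is ripe. These charges correspond to distinct edges of $B^*$ on routes, so $\sum_u\alpha_u\le g$. The total number of charges of $u$ is at most the least multiple of $\sigma$ that is at least $\alpha_u$. Therefore
\[ \sigma\sum_uk_u\le g+t(\sigma-1),\qquad |A\setminus B^*|\le t(\sigma-1). \]
The first inequality shows that the algorithm tries these quotas. The second gives $|K(x)\cup B^*|\le b'$.

Next, $x\ge x^*$, by induction over the order of settling. A node $u$ is settled only when it is ripe. The offer $R$ that made it ripe is a route of $G-B^*$ to a hub $v$ that was already settled. Its value is $x_v+|R|\ge x_v^*+|R|\ge x^*_u$, and later offers have no smaller value. Nodes that are never settled have label $\infty$.

Lemma~\ref{lem:basic}(b) now gives $F_{b'}(x)\le\OPT$. By Lemma~\ref{lem:basic}(a), the algorithm returns at most $b'$ edges of cost at most $\OPT$.

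Each run takes polynomial time. There are $\binom{\kappa+t}{t}$ runs, where $\kappa=\lfloor(g+t(\sigma-1))/\sigma\rfloor$. For $\sigma=1$, we have $b'=b$ and $\kappa\le b$. For $\sigma=\lfloor\eps g/t\rfloor+1$, we have $t(\sigma-1)\le\eps b$ and $\kappa\le t/\eps+t$. In that case $\binom{\kappa+t}{t}\le(\mathrm{e}(2+1/\eps))^t$.
\end{proof}

\end{document}
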